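# The Adaptivity Gap in Quickest Detection with Discretely Controlled Observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We bound the benefit of choosing observation times adaptively in the Wiener disorder problem with $n$ observation rights and a zero-modified exponential prior. For all $n$ and all parameter values, the best schedule fixed in advance has Bayes risk at most an absolute constant times the adaptive risk. When the adaptive risk is below an absolute fraction of the risk of stopping at once, the constant is $4$, which is sharp for every $n\ge2$. For a fixed prior, fixed $n\ge 2$ and vanishing delay cost, we find both risks to first order, uniformly in the drift. Their largest ratio tends to $(3+\sqrt5)/2$. If the prior is translated in time, the ratio is unbounded. We also show that for large drift the cost is not unimodal in the next observation time, which disproves two properties suggested by Bayraktar and Kravitz.

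## 1. INTRODUCTION

The Bayesian theory of quickest detection goes back to Shiryaev (1963). In its continuous time form, an agent watches $X_t=W_t+\alpha(t-\Theta)^+$, where $W$ is a Brownian motion and $\alpha>0$. The disorder time $\Theta$ is independent of $W$, with $P(\Theta=0)=p<1$ and $P(\Theta>t)=(1-p)e^{-\lambda t}$. The agent chooses an alarm time $\tau$ to minimize
$$P(\tau<\Theta)+cE[(\tau-\Theta)^+].$$

Several authors have restricted the agent's access to the data. Observation is costly in Banerjee and Veeravalli (2012), Dalang and Shiryaev (2015), and Bayraktar et al. (2022). Geng et al. (2014) limit the number of samples in a discrete time model. Two papers are closest to ours. Dayanik (2010) finds the optimal alarm when $X$ is seen on a given deterministic schedule. Bayraktar and Kravitz (2015) allow $n$ observations, each timed in the light of the earlier ones. They construct optimal strategies, and their computations show a substantial gain over several equally spaced schedules.

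We ask how large this gain can be when the schedule is chosen well. Let $R_n$ be the optimal adaptive risk, and let $\bar R_n$ be the optimal risk over fixed schedules of $n$ observations. We know of no earlier bound on $\bar R_n/R_n$ that is uniform in the parameters. Our main result is that, for an absolute constant $\delta>0$,
$$R_n\ge\tfrac14\bar R_n\qquad\text{whenever }R_n\le\delta(1-p),$$
and that $4$ is best possible for every $n\ge2$. It follows that $\bar R_n/R_n$ is bounded over all $n,p,\lambda,\alpha,c$. We do not compute $\delta$, and we do not know whether the constant $4$ holds without the restriction on $R_n$.

The extremal examples have $p\to1$. If the prior and $n\ge2$ are fixed and $c\to0$, the supremum of the ratio over $\alpha$ tends instead to the square of the golden ratio. The same methods give negative answers, for large $\alpha$, to two questions on the optimal observation time left open in Section 7.2 of Bayraktar and Kravitz (2015).

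Some of the ingredients have a history. The term adaptivity gap is from Dean et al. (2008). Our noise-free bound is an inspection problem of the kind studied by Barlow et al. (1963). First order asymptotics under continuous observation are classical; see Baron and Tartakovsky (2006). Taking a further observation only after an ambiguous result is a standard device in multistage testing (Lorden, 1983; Bartroff, 2007), and we use it much as Lalitha and Javidi (2016) do. A factor $4$ is also familiar from the comparison of Wald's test with fixed sample size tests (Aivazian, 1959; Doerks et al., 2026), and our extremal example rests on that Gaussian computation. Here, however, the competitor is itself sequential, and it must match any adaptive strategy, for any $n$, without one extra observation.

The paper is organized as follows. Section 2 gives the setup and two lower bounds valid for all strategies. Section 3 compares adaptive strategies with fixed schedules, and Section 4 treats a fixed prior. Section 5 contains the counterexample on observation times. The longer proofs are in Sections 6, 7, and 8.

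## 2. THE $n$-OBSERVATION PROBLEM: SETUP, TWO LOWER BOUNDS

Let $(\mathcal F_t)$ be the filtration generated by $X$.

**Definition 2.1.** An $n$-observation strategy is a sequence of finite random times $0=\psi_0\le\psi_1\le\dots\le\psi_{n+1}=\tau$ such that $\psi_1$ is constant and $\psi_{j+1}$ is a Borel function of $X_{\psi_1},\dots,X_{\psi_j}$. It has a *fixed schedule* if there are constants $t_1\le\dots\le t_n\le\infty$ with $\psi_j=t_j\wedge\tau$ for $j\le n$.

Rights that are unused at the alarm are formally spent at time $\tau$. By Propositions 2.1 and 2.2 of Bayraktar and Kravitz (2015), this is their lump sum model. Under a fixed schedule the alarm still depends on the data, and it may fall between scheduled times, as in Dayanik (2010). Each $\psi_j$ is a stopping time, and $\psi_{j+1}$ is $\mathcal F_{\psi_j}$-measurable.

Put
$$w=\frac\lambda c,\qquad L=\log w,\qquad \rho=\frac{\alpha^2}{2\lambda},\qquad \phi=\frac p{1-p},\qquad\gamma=\frac{1+\sqrt5}2 .$$
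By Brownian scaling, the risks depend only on $n,p,w,\rho$. We therefore take $\lambda=1$ from now on. Let $P_\theta$ be the law given $\Theta=\theta\in[0,\infty]$, and let $\mathbf P$ be the law given $\Theta>0$. To each strategy we attach two costs,
$$D=E_0[\tau],\qquad r=w\,\mathbf P(\tau<\Theta)+\mathbf E[(\tau-\Theta)^+],$$
and we note that $\mathbf P(\tau<\Theta)=E_\infty[e^{-\tau}]$. The risk of the strategy is $(1-p)(\phi D+r)/w$. We write $U_n$ and $\bar U_n$ for the infimum of $\phi D+r$ over all strategies and over those with a fixed schedule, respectively.

Let $Q$ be the standard normal tail function. We will use $\log Q(x)\sim-x^2/2$ as $x\to\infty$, and
$$Q(x)\le \min(1,1/x)\,e^{-x^2/2},\qquad Q(x+y)\le e^{-xy}Q(x),\qquad x,y>0.\tag{2.1}$$
For $A\in\mathcal F_t$ and real $x,x'$, the Neyman–Pearson lemma gives
$$P_\infty(A)\le Q(x),\quad P_0(A^c)\le Q(x')\quad\Longrightarrow\quad x+x'\le\alpha\sqrt t.\tag{2.2}$$
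If $A$ depends only on $X_t$, then (2.2) also holds with $P_\theta$ in place of $P_0$ and $\alpha(t-\theta)^+/\sqrt t$ in place of $\alpha\sqrt t$.

The first lower bound ignores the noise. Define
$$f(t)=\int_0^te^{-\theta}(t-\theta)\,d\theta=t-1+e^{-t},\qquad \ell_{-1}=w,\qquad \ell_j=\log(1+\ell_{j-1}).$$
The sequence $\ell_j$ decreases to zero, and
$$\min_{t\ge0}\,\{f(t)+e^{-t}\ell_{j-1}\}=\ell_j,\quad\text{attained at }t=\ell_j.\tag{2.3}$$

**Lemma 2.1.** *Every $n$-observation strategy satisfies*
$$r\ge f(\psi_1)+e^{-\psi_1}\ell_{n-1}\ge\ell_n,\qquad r\ge\ell_{n-k}\,E_\infty[e^{-\psi_k}]\quad(1\le k\le n+1).$$

*Proof.* The variable $(\psi_{j+1}-\theta)1_{\{\psi_j\le\theta<\psi_{j+1}\}}$ is $\mathcal F_\theta$-measurable, so it has the same mean under $P_\theta$ and $P_\infty$. Its sum over $j$ is at most $(\tau-\theta)^+$. Integrating against $e^{-\theta}d\theta$ gives
$$r\ge E_\infty\Big[\sum_{j=0}^{k-1}e^{-\psi_j}f(\psi_{j+1}-\psi_j)+e^{-\psi_k}\ell_{n-k}\Big]$$
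for $k=n+1$. By (2.3) and backward induction, this holds for every smaller $k$. $\square$

The second lower bound ignores the limit on observations. For $0<r<w$, set
$$\Lambda=\log(w/r),\qquad\beta=r\wedge1,\qquad\Lambda^*=\Lambda+\log(1/\beta).\tag{2.4}$$

**Lemma 2.2.** *Every strategy with $r<w$ satisfies*
$$(1+\rho)D\ge\Lambda,\qquad(1+\rho)r\ge(1-e^{-\Lambda})\Lambda^*-3 .$$

*Proof.* For the first claim we may assume $D<\infty$. A change of measure and Jensen's inequality give
$$e^{-\Lambda}\ge E_\infty[e^{-\tau}]\ge E_0\big[e^{-\alpha W_\tau-(1+\rho)\tau}\big]\ge e^{-(1+\rho)D}.$$

For the second, let $d\Phi_t=(1+\Phi_t)dt+\alpha\Phi_t\,dX_t$, $\Phi_0=0$, be the odds process under continuous observation. Then $e^{-t}(1+\Phi_t)$ is the density of $\mathbf P$ with respect to $P_\infty$ on $\mathcal F_t$, and $\mathbf E[(\tau-\Theta)^+]=E_\infty\int_0^\tau e^{-t}\Phi_t\,dt$. The function $\chi(x)=(x+\beta)\log(1+x/\beta)-x$ is convex and nonnegative, and
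$$(1+x)\chi'+\rho x^2\chi''-\chi=(1-\beta)\log(1+x/\beta)+x+\frac{\rho x^2}{x+\beta}\le\Big(\rho+\frac1\beta\Big)x.$$
Let $\sigma=\tau\wedge N$ and $a=E_\infty[e^{-\sigma}]$, so that $E_\infty[e^{-\sigma}\Phi_\sigma]=1-a$. Itô's formula with Fatou's lemma, followed by Jensen's inequality, yields
$$(1+\rho)r+1\ge\Big(\rho+\frac1\beta\Big)r\ge E_\infty[e^{-\sigma}\chi(\Phi_\sigma)]\ge a\chi\Big(\frac{1-a}a\Big)\ge(1-a)\log\frac1{a\beta}-2.$$
The last expression decreases in $a$, and $\lim_{N\to\infty}a\le e^{-\Lambda}$. $\square$

## 3. COMPARISON TO FIXED SCHEDULES: THE FACTOR FOUR

Our main result compares the two costs separately, so a single schedule serves for every $p$.

**Proposition 3.1.** *There is an absolute constant $\delta>0$ with the following property. For all $n,w,\rho$ and every $n$-observation strategy with $r\le2\delta w$, there is an $n$-observation strategy with a fixed schedule whose costs satisfy $D'\le4D$ and $r'\le4r$.*

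*Proof.* See Section 6. $\square$

**Corollary 3.1.** *If $R_n\le\delta(1-p)$, then $\bar R_n\le4R_n$. For all $n$ and all parameter values, $\bar R_n\le\max(4,1/\delta)\,R_n$.*

*Proof.* If $R_n\le\delta(1-p)$, apply Proposition 3.1 to nearly optimal strategies. Otherwise stop at once, which has risk $1-p<R_n/\delta$. $\square$

The constant cannot be improved, however small $\delta$ is taken.

**Proposition 3.2.** *Fix $n\ge2$. Let $w\to\infty$ with $\rho=w$ and $\phi=(1+w)H/L$, where $H=\sqrt{\ell_{n-1}\ell_{n-2}}$. Then $U_n\sim H$ and $\bar U_n\sim4H$. In particular, $R_n/(1-p)\to0$ and $\bar R_n/R_n\to4$.*

*Proof.* See Section 6. $\square$

In this example the disorder has very probably happened at time zero. A fixed schedule can afford only one early observation to check this, because the others are needed in case it has not happened. An adaptive agent can take a second early observation on the rare occasions when the first is ambiguous. For $n=1$ every strategy has a fixed schedule, so there is no gap.

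Corollary 3.1 depends on the shape of the prior. It fails if the disorder is known not to occur during an initial period.

**Proposition 3.3.** *Fix $n\ge2$, and replace $\Theta$ by $1+\Theta$. Then the supremum of $\bar R_n/R_n$ over $p,\alpha,c$ is infinite.*

*Proof.* See Section 6. $\square$

## 4. THE PROBLEM WITH A FIXED PRIOR: THE GOLDEN RATIO

We return to the original prior and let the delay cost vanish. Set
$$d=\frac{L}{1+\rho},\qquad M=\max(d,\ell_n),\qquad T=\Big(\frac{\sqrt d+\sqrt{d+4\ell_n}}2\Big)^2.$$
Thus $T=\ell_n+\sqrt{dT}$. Here $d$ is the delay forced by the noise, and $\ell_n$ is the delay forced by the shortage of observations.

**Proposition 4.1.** *Fix $n\ge2$ and $p\in[0,1)$. As $w\to\infty$, uniformly in $\rho>0$,*
$$R_n\sim M/w,\qquad\bar R_n\sim T/w.$$

*Proof.* See Section 7. $\square$

The formula for $T$ has a simple meaning. An observation at time $t$ is conclusive for a disorder at $\theta<t$ when $(t-\theta)^2/t\ge d$. Under a fixed schedule, the first observation must be conclusive for all $\theta$ up to about $\ell_n$.

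**Corollary 4.1.** *Fix $n\ge2$ and $p\in[0,1)$. As $w\to\infty$,*
$$\sup_{\rho>0}\frac{\bar R_n}{R_n}\to\gamma^2=\frac{3+\sqrt5}2,\qquad\text{while}\qquad\sup_{\rho>0}\frac{\bar R_{n+1}}{R_n}\le1+o(1).$$

*Proof.* We have $T\le\gamma^2M$, with equality when $d=\ell_n$. The second claim follows from $\ell_{n+1}=o(\ell_n)$. $\square$

In this regime, adaptivity is therefore worth at most one observation, to first order.

## 5. A COUNTEREXAMPLE ON THE OPTIMAL OBSERVATION TIME

Let $F_n(t,\phi)$ be the infimum of $\phi D+r$ over strategies with $\psi_1=t$. Call $t$ *optimal* if $F_n(t,\phi)=U_n$. In the notation of Bayraktar and Kravitz (2015), and by their Proposition 2.3,
$$v_n(\phi)=U_n-w,\qquad Jv_{n-1}(t,\phi)=F_n(t,\phi)-w\quad(t>0).$$

On numerical evidence, their Section 7.2 suggests two properties. One is that $Jv_{n-1}(\cdot,\phi)$ is convex, which would remove the need for an exhaustive search. The other is that an agent who has let the optimal time pass should observe immediately. This is built into their heuristic algorithm for randomly arriving rights. Once all rights have arrived, it says that $F_n(\cdot,\phi)$ is nondecreasing beyond the optimal time.

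Put $\rho_0=\rho$ and $\rho_j=\log\rho_{j-1}$.

**Proposition 5.1.** *Fix $w$ and $1\le k\le n$. Let $\rho\to\infty$ with $\phi\rho_k/\rho\to\xi\in(0,\infty)$ and $t\rho/\rho_k\to x\in[0,\infty)$. Define*
$$\Gamma(x)=\begin{cases}\xi x+\ell_{n-k-1},&0\le x<1,\\ \xi x+\ell_{n-k},&x\ge1.\end{cases}$$
*Then $\liminf F_n(t,\phi)\ge\Gamma(x)$. If $x\notin\{0,1\}$, then $F_n(t,\phi)\to\Gamma(x)$.*

*Proof.* See Section 8. $\square$

Let $v_{\mathfrak c}$ be the value function under continuous observation. It satisfies $-1/c\le v_{\mathfrak c}\le v_m\le0$ for all $m$.

**Corollary 5.1.** *Fix $c>0$ and $n\ge1$.*

*(a) For all large $\alpha$, there is a $\phi$ for which $Jv_{n-1}(\cdot,\phi)$ is not quasiconvex on $(0,\infty)$, and is not nondecreasing beyond the optimal time. If $n\ge2$, one can take $v_n(\phi)<0$.*

*(b) For all large $\alpha$, every choice of optimal time as a function of $\phi$ has at least $n$ discontinuities.*

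*(c) As $\alpha\to\infty$, $\sup_\phi\,(v_n(\phi)-v_{\mathfrak c}(\phi))\to1/c$.*

*Proof.* Let $\Delta_k=\ell_{n-k-1}-\ell_{n-k}>0$. Optimal times satisfy $\phi t\le w$, so their rescaled values $t\rho/\rho_k$ are bounded. By Proposition 5.1,
$$U_n\to\min\Gamma=\min(\ell_{n-k-1},\ \xi+\ell_{n-k}),$$
and every limit point of the rescaled optimal times minimizes $\Gamma$. The minimizers lie in $\{0,1\}$. The only one is $1$ if $\xi<\Delta_k$, and $0$ if $\xi>\Delta_k$.

(a) Take $k=1$ and $\xi=2\Delta_1$. The rescaled optimal times tend to $0$, while $\Gamma(7/8)$ exceeds both $\Gamma(1/2)$ and $\Gamma(9/8)$. Moreover $U_n\to\ell_{n-2}$, which is less than $w$ when $n\ge2$.

(b) Let $\phi\rho_k/\rho$ range over $[\Delta_k/2,2\Delta_k]$. For large $\rho$, the rescaled optimal time is above $1/2$ at the left endpoint and below $1/2$ at the right endpoint. By compactness it never equals $1/2$, so it is discontinuous somewhere. The $n$ resulting intervals of $\phi$ are disjoint for large $\rho$.

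(c) Take $k=n$ and $\xi=2\Delta_n$, so that $U_n\to w$. At the same $\phi$, $\limsup U_m\le\ell_{m-n-1}$ for every $m>n$. This bound tends to zero as $m\to\infty$. $\square$

Thus both suggested properties fail for large drift. Part (c) shows that the convergence $v_n\to v_{\mathfrak c}$ of Bayraktar and Kravitz (2015) is not uniform in $(\alpha,\phi)$.

## 6. PROOFS FROM SECTION 3

A *test with gap $h$ and threshold $u$* observes $X$ at a time $h$ after the previous observation, or after time zero if there is none. It raises the alarm if the increment of $X$ exceeds $u\sqrt h$, and otherwise we say that it *fails*. Given $\Theta$, tests on disjoint deterministic intervals are independent.

To *restart* a strategy at a deterministic observation time $t$ is to apply it to $X_{t+\cdot}-X_t$. If the strategy has costs $D,r$, the further cost is $D$ given $\Theta\le t$, and $r$ given $\Theta>t$.

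In Subsections 6.1 and 6.2 we fix $\eta=10^{-4}$. The symbols $o$ and $O$ refer there to $\Lambda\to\infty$ and are uniform in all other quantities.

### 6.1. A Schedule for the Exponential Part of the Prior

In this subsection $r$ is any number in $(0,w)$, and $\Lambda,\beta,\Lambda^*$ are given by (2.4). Put
$$\kappa_1=1.05\,\Lambda/\rho,\qquad\kappa=1.05\,\Lambda^*/\rho,\qquad G_g(t)=e^t(g-f(t)).$$
Since $G_g'(t)=e^t(g-t)$, the function $G_g$ increases on $[0,g]$ from $g$ to $e^g-1$, and decreases afterwards.

**Lemma 6.1.** *Suppose that $m\ge0$ and*
$$\max(\kappa,r)\le g\le3r,\qquad\max(\kappa_1,\eta\beta)\le x\le g,\qquad\ell_{m-1}\le G_g(x).$$
*Then some $m$-observation strategy with a fixed schedule has costs*
$$D'\le(\gamma^2+o(1))\,(x\wedge2\Lambda),\qquad r'\le g+\gamma\sqrt{2\kappa g}+o(r).$$
*When $x=g$, the third hypothesis is equivalent to $\ell_m\le g$.*

*Proof.* We take a schedule suited to noise-free observations, and postpone each observation enough to make it conclusive.

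**Step 1. The noise-free schedule.** Let $g_1=x$, $g_2=G_g(x)$, and $g_{i+1}=e^{g_i}-1$ for $i\ge2$. This sequence is nondecreasing, with $g_2\ge g$ and $g_{m+2}\ge w$. We have $f(g_1)+e^{-g_1}g_2=g$, and $f(g_i)+e^{-g_i}g_{i+1}=g_i$ for $i\ge2$. Hence, for $j\ge1$,
$$\sum_{i\le j}e^{-(g_1+\dots+g_{i-1})}f(g_i)+e^{-(g_1+\dots+g_j)}g_{j+1}=g.\tag{6.1}$$
Let $N$ be the smaller of $m+1$ and the first $i$ with $g_i\ge2\Lambda$. For $i\le N$, put $\bar g_i=g_i\wedge2\Lambda$ and $\theta_i=\bar g_1+\dots+\bar g_i$, with $\theta_0=0$. Then
$$\sum_{i\le N}e^{-\theta_{i-1}}f(\bar g_i)+we^{-\theta_N}\le g+re^{-\Lambda}.\tag{6.2}$$
Indeed, if $g_N\ge2\Lambda$, the sum is at most $g$ by (6.1), and $we^{-\theta_N}\le re^{-\Lambda}$. Otherwise $N=m+1$, and we use (6.1) with $g_{N+1}\ge w$.

We also have
$$\bar g_{i+1}/\bar g_i=O(\Lambda),\qquad i<N.\tag{6.3}$$
For $i\ge2$, the ratio is at most $2$ if $g_i\le1$, and at most $2\Lambda$ otherwise. For $i=1$, it is at most $2\Lambda/\eta$ if $r\ge1$, and at most $e^xg/x\le3e^3/\eta$ if $r<1$.

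**Step 2. The tests.** Write $\kappa_i=\kappa$ and $\Lambda_i=\Lambda^*$ for $i\ge2$, and $\Lambda_1=\Lambda$. Note that $\kappa_i\le g_i$ for all $i$. Define
$$s_0=0,\qquad s_i=\gamma\sqrt{\kappa_ig_i}\quad(1\le i<N),\qquad s_N=s_{N-1},$$
and let $t_i=\theta_i+s_i$ and $h_i=t_i-t_{i-1}$. The $s_i$ are nondecreasing, so
$$\bar g_i\le h_i\le(1+\gamma)\bar g_i=\gamma^2\bar g_i.$$
For $i<N$, perform a test at $t_i$ with threshold $\sqrt{2.04\Lambda_i}$. If all the tests fail, stop at $t_N$.

If $\Theta\le\theta_i$, the normalized increment in test $i$ has mean at least
$$\alpha\min(s_i,h_i)/\sqrt{h_i}\ge\alpha\sqrt{\kappa_i}=\sqrt{2.1\Lambda_i}.$$
The test then fails with probability at most $q=Q\big((\sqrt{2.1}-\sqrt{2.04})\sqrt\Lambda\big)$, which is exponentially small in $\Lambda$. Since $\sum_{2\le i<N}e^{-t_i}\le1/g\le1/\beta$, false alarms raised by the tests contribute at most
$$we^{-1.02\Lambda}+we^{-1.02\Lambda^*}/\beta=o(r)$$
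to $r'$. A false alarm at $t_N$ contributes at most $we^{-\theta_N}$.

**Step 3. The delay.** Let $K$ be the first $i\ge1$ with $\Theta\le\theta_i$, and let $K=N$ if there is none. By (6.3), the conditional mean of $(\tau-t_K)^+$ given $\Theta$ is at most $\sum_{i>K}q^{i-K}h_i=o(\bar g_K)$. Taking $\Theta=0$ gives the bound on $D'$.

The inequality $t(1-e^{-t})\le2f(t)$ follows by differentiation. With (6.1), or with $g_1\le g$ when $N=1$, it gives
$$\mathbf E[g_K]=\sum_{i<N}e^{-\theta_{i-1}}(1-e^{-g_i})g_i+e^{-\theta_{N-1}}g_N\le2g.$$
Hence $\mathbf E[s_K]\le\gamma\sqrt{2\kappa g}$ and $\mathbf E[(\tau-t_K)^+]=o(r)$. Finally,
$$(\tau-\Theta)^+\le(\theta_K-\Theta)^++s_K+(\tau-t_K)^+,$$
and $\mathbf E[(\theta_K-\Theta)^+]$ is the sum in (6.2). Adding the false alarm costs gives the bound on $r'$. $\square$

### 6.2. Proof of Proposition 3.1

We may assume $n\ge1$. It suffices to prove the claim when $\Lambda$ exceeds an absolute constant. Put $D_*=D\wedge r$. By Lemma 2.2,
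$$(1+\rho)D_*\ge(1-o(1))\Lambda,\qquad(1+\rho)r\ge(1-o(1))\Lambda^*.$$
In particular, for large $\Lambda$,
$$\kappa_1\le1.1D_*\quad\text{and}\quad\kappa\le1.1r\qquad\text{if }\rho>100.\tag{6.4}$$

**Case 1: $\rho\le100$.** If $\rho\le2$, stop at time $1.1\Lambda\le(3.3+o(1))D_*$. False alarms cost $we^{-1.1\Lambda}=o(r)$, and the claim follows.

If $2<\rho\le100$, let $t=2\Lambda/\rho\le(3+o(1))D_*$. Test at time $t$ with threshold $\sqrt{2.2\Lambda}$, and stop at $2\Lambda$ if the test fails. The event $\Theta\le t/10$ has probability $1-o(1)$ under both $P_0$ and $\mathbf P$. On this event $X_t/\sqrt t$ has mean at least $1.8\sqrt\Lambda$. Both expected delays are therefore at most $t+o(\Lambda)=(1+o(1))t$, and false alarms again cost $o(r)$.

**Case 2: $\rho>100$ and $D\ge\eta\beta$.** Take $x=1.1D_*$ and $g=1.1r$. Since $\psi_1\le D$, Lemma 2.1 and the monotonicity properties of $G$ give
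$$\ell_{n-1}\le G_r(\psi_1)\le G_r(D_*)\le G_g(x).$$
By (6.4), Lemma 6.1 applies with $m=n$. This proves the claim, because $1.1\gamma^2<2.9$ and $1.1(1+\gamma\sqrt2)<3.62$.

**Case 3: $\rho>100$ and $D<\eta\beta$.** Now the strategy detects a disorder at time zero very quickly. We show that it must spend several early observations to do so, and that a fixed schedule needs no more of them.

**Step 1. The early observations of the adaptive strategy.** Define $b_j$ and $y_j=\alpha\sqrt{b_j}$ recursively by
$$b_1=D,\qquad b_2=\frac D{Q(y_1-1/4)},\qquad b_{j+1}=\frac D{Q(2y_j)}\quad(j\ge2).$$
Lemma 2.2 gives $y_1^2/2=\rho D\ge\Lambda-1$. For $j\ge2$ we have $b_{j+1}/b_j\ge y_1^2e^{2y_j^2}/y_j^2$. Thus, for large $\Lambda$, we have $b_{j+1}\ge2b_j$ for all $j\ge 1$. By (2.1),
$$\sum_{j\ge1}Q(y_j)=O(e^{-y_1^2/2}/y_1)=o(e^{-\Lambda}).\tag{6.5}$$

For $1\le j\le n$, the event $A_j=\{\psi_j\le b_j,\ \psi_{j+1}>b_{j+1}\}$ belongs to $\mathcal F_{b_j}$. Markov's inequality gives $P_0(A_j)\le D/b_{j+1}$. Applying (2.2) to $A_j^c$, we obtain
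$$P_\infty(A_1)\le Q(-1/4)<0.599,\qquad P_\infty(A_j)\le Q(y_j)\quad(j\ge2).$$
Since $\psi_1\le b_1$, it follows that
$$P_\infty(\psi_j\le b_j\text{ for all }j\le n+1)\ge0.4.$$

Let $k\ge1$ be the last index with $b_k<\eta\beta$. For $j=k\wedge(n+1)$, Lemma 2.1 gives $\ell_{n-j}\le2.5e^\eta r\le3r$. Since $\ell_{-1}=w>3r$, we conclude that
$$k\le n,\qquad\ell_{n-k}\le3r.\tag{6.6}$$

**Step 2. The last $n-k$ observations of the schedule.** We apply Lemma 6.1 with $m=n-k$ and $x=g$. If $\kappa\le r/100$, take $g=3r$, which (6.6) permits. Then $g+\gamma\sqrt{2\kappa g}<3.4r$.

Suppose instead that $\kappa>r/100$. Since $\kappa_1\le1.1\eta r$, we have $\kappa-\kappa_1>r/200$. Thus $r<1$ and $\rho r\le210\log(1/r)$. As $\rho r\ge\rho D\ge\Lambda-1$, this forces $r=o(1)$. Also $k\le2^{k-1}\le r/D\le\rho r$, so $kr=o(1)$. The inequality $\ell_{j-1}\le\ell_je^{\ell_j}$, with (6.6) and $\ell_n\le r$, now gives
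$$\ell_{n-k}\le\ell_ne^{3kr}\le(1+o(1))r.$$
By (6.4), we may therefore take $g=1.1r$.

In either case we obtain a strategy $S$ with a fixed schedule of $n-k$ observations, whose costs satisfy
$$r''\le3.7r,\qquad D''\le9\min(r,\Lambda\beta).\tag{6.7}$$

**Step 3. The first $k$ observations of the schedule.** Perform $k$ tests with thresholds $y_1,\dots,y_k$ and gaps
$$h_1=(2y_1-1/8)^2/\alpha^2\le4D-\frac D{3y_1},\qquad h_j=16b_j\quad(2\le j\le k).$$
If they all fail, restart $S$ at time $\bar t=h_1+\dots+h_k$. Note that $\bar t\le32b_k\le32\eta\beta$. By (6.5) and (6.7),
$$r'\le w\sum_{j\le k}Q(y_j)+\mathbf P(\Theta\le\bar t)(\bar t+D'')+r''\le o(r)+320\eta r+3.7r\le4r.$$

Under $P_0$, test $j$ fails with probability $q_j$, where $q_1=Q(y_1-1/8)$ and $q_j=Q(3y_j)$ for $j\ge2$. By (2.1) and the definition of $b_{j+1}$,
$$q_1b_2\le De^{-(y_1-1/4)/8},\qquad q_jb_{j+1}\le De^{-2y_j^2}\quad(j\ge2).$$
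Moreover $D''\le9\Lambda b_{k+1}/\eta$ and $\Lambda\le y_1^2$. Hence
$$D'\le h_1+16\sum_{j<k}q_jb_{j+1}+q_kD''\le D\Big(4-\frac1{3y_1}+O(y_1^2e^{-y_1/8})\Big).$$
This is at most $4D$ for large $\Lambda$. $\square$

### 6.3. A Strategy with a Confirming Observation

For the rest of this section and in Section 7, $n\ge2$ is fixed and $w\to\infty$. For each fixed $j\ge0$, we then have $\ell_j\to\infty$ and $\ell_{j+1}\sim\log\ell_j$. Also $\ell_0\sim L$.

Suppose that $\rho$ is bounded away from zero, and let $g=\max(\ell_{n-1},2L/\rho)=O(L)$. Lemma 6.1, with $r=x=g$, provides a strategy $S$ with a fixed schedule of $n-1$ observations and both costs at most $4g$.

Given $t>0$ and $z\le u$, observe $Z=X_t/\sqrt t$ and proceed as follows.

1. If $Z>u$, stop.
2. If $Z\le z$, restart $S$.
3. If $z<Z\le u$, perform a test with gap $9L/\rho$ and threshold $\sqrt{2L}$. If it fails, wait a further time $L$ and stop.

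When $z=u$, this strategy has a fixed schedule. In the third branch, false alarms cost at most $2we^{-L}=2$. If $\Theta\le t$, the test in that branch fails with probability at most $e^{-4L}$. If $\Theta>t$, the branch is entered with probability at most $Q(z)$. Therefore
$$D\le t+\frac{9L}\rho P_0(Z\le u)+4gP_0(Z\le z)+Le^{-4L},\tag{6.8}$$
$$r\le t+\frac{9L}\rho\mathbf P(Z\le u)+4g\mathbf P(Z\le z)+LQ(z)+we^{-t}Q(u)+3.\tag{6.9}$$
Recall that $d=L/(1+\rho)$. If $u=\alpha\sqrt d$ and $t\ge d$, then $we^{-t}Q(u)\le1$.

### 6.4. Proof of Proposition 3.2

Here $\phi d=H=o(L)$ and $d\sim L/w$. Fix $\epsilon\in(0,1)$, and take $t=(1+2\epsilon)^2d$, $u=\alpha\sqrt d$, and $z=\epsilon u$. We have $u^2/2=L-d$, and under $P_0$ the mean of $Z$ is $(1+2\epsilon)u$. So $P_0(Z\le u)\to0$ and $P_0(Z\le z)=O(w^{-1-2\epsilon})$. By (6.8) and (6.9), $D\le t+o(d)$ and $r=O(\ell_{n-1})=o(H)$. As $\epsilon$ is arbitrary, $U_n\le(1+o(1))H$.

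Now consider any strategy with a fixed schedule and $\phi D+r\le4H$. Lemma 2.1 gives $\ell_{n-2}e^{-t_2}\le4H$, so $t_2\to\infty$. The event $A=\{\tau\le1\}=\{\psi_2\le1\}$ therefore depends only on $X_{\psi_1}$. It satisfies
$$P_\infty(A)\le er/w\le e^{-(1-o(1))L},\qquad P_0(A^c)\le D\le4d=e^{-(1-o(1))L}.$$
By (2.2), $\alpha\sqrt{\psi_1}\ge(2-o(1))\sqrt{2L}$, and so $D\ge\psi_1\ge(4-o(1))d$. Hence $\bar U_n\ge(4-o(1))H$. Corollary 3.1 gives $\bar U_n\le4U_n$, which completes the proof. $\square$

### 6.5. Proof of Proposition 3.3

Measure delays from the translated disorder time, so that $D=E_1[(\tau-1)^+]$, and let $r$ again be the cost given that the atom does not occur. The risk is at least $(1-p)(\phi D+r)/w$, with equality when $\tau\ge1$. Take
$$\rho=L^2,\qquad s=10\sqrt{\log L}/\alpha,\qquad\phi=\ell_{n-1}/s.$$

Use the strategy of Subsection 6.3 with $t=1+s$, $z=2\sqrt{\log L}$, and $u=\infty$. The bounds (6.8) and (6.9) hold with leading term $s$, and with $P_1$ in place of $P_0$. We have $L/\rho=o(s)$, $P_1(Z\le z)\le L^{-30}$, and $LQ(z)\le1$. So $D=O(s)$ and $\phi D+r=O(\ell_{n-1})$.

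Suppose that fixed schedules also achieve $\phi D+r=O(\ell_{n-1})$ along a subsequence. The proof of Lemma 2.1 applies to the times $(\psi_j-1)^+$ in the filtration $(\mathcal F_{1+t})$. It gives $r\ge\ell_{n-2}e^{-(t_2-1)^+}$, so $t_2\to\infty$. Hence $A=\{\tau\le2\}$ depends only on $X_{\psi_1}$. We have $P_\infty(A)\le er/w$, and $P_1(A^c)\le D=O(s)$ is eventually below $1/2$. By (2.2),
$$\alpha(\psi_1-1)^+/\sqrt{\psi_1}\ge(1-o(1))\sqrt{2L}.$$
Thus $D\ge\psi_1-1\ge\sqrt L/\alpha$, which contradicts $D=O(s)$. $\square$

## 7. PROOFS FROM SECTION 4

*Proof of Proposition 4.1.* We work along an arbitrary sequence of pairs $(w,\rho)$ with $w\to\infty$, passing to subsequences as needed. Note that $M\to\infty$, $M=O(L)$, and $M\le T\le\gamma^2M$. We must show that $U_n\sim(1+\phi)M$ and $\bar U_n\sim(1+\phi)T$.

**Step 1. Upper bounds.** Fix $\epsilon\in(0,1)$. If $\rho\le\epsilon$, stopping at time $L$ makes both costs at most $(1+\epsilon)d+1$, which suffices.

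Otherwise use the strategy of Subsection 6.3 with $u=\alpha\sqrt d$. Then $u^2\ge\epsilon L$, $L/\rho=O(d)$, and $g=O(\ell_{n-1}+d)$. Since $\ell_{n-1}e^{-\ell_n}\le1$,
$$ge^{-\ell_n}=o(M).\tag{7.1}$$
Under $P_\theta$, the mean of $Z$ is $\mu(\theta)=\alpha(t-\theta)^+/\sqrt t$.

For the adaptive bound, take $t=(1+\epsilon)M$ and $z=2\sqrt{\log L}$. If $\theta\le\epsilon M/4$, then
$$\frac{\mu(\theta)}u\ge\frac{1+3\epsilon/4}{\sqrt{1+\epsilon}}>1.$$
Hence $P_0(Z\le u)$ and $\mathbf P(Z\le u)$ tend to zero. If $\theta\le\ell_n$, then $\mu(\theta)\ge\epsilon u/2$, so $P_\theta(Z\le z)$ is exponentially small in $L$. The remaining values of $\theta$ have probability $e^{-\ell_n}$. By (6.8), (6.9), and (7.1), both costs are at most $t+o(M)$.

For the fixed schedule bound, take $t=(1+\epsilon)T$ and $z=u$. If $\theta\le\ell_n$, then $t-\theta\ge(1+\epsilon)\sqrt{dT}$, so $\mu(\theta)\ge\sqrt{1+\epsilon}\,u$. Thus $P_\theta(Z\le u)$ is exponentially small in $L$, and again both costs are at most $t+o(M)$.

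**Step 2. The adaptive lower bound.** By Step 1, we need only consider strategies with $r=O(M)$. Lemma 2.1 gives $r\ge\ell_n$. Hence $\Lambda\sim L$, and Lemma 2.2 gives $D\wedge r\ge(1-o(1))d$. If $d\le\ell_n$, Lemma 2.1 also gives
$$D\ge\psi_1\ge\log(\ell_{n-1}/r)=(1-o(1))\ell_n.$$
In all cases, $D\wedge r\ge(1-o(1))M$.

**Step 3. The fixed schedule lower bound.** If $d/\ell_n$ tends to $0$ or $\infty$, then $T\sim M$ and Step 2 applies. So assume that $d$ and $\ell_n$ have the same order, and consider a fixed schedule with $r=O(\ell_n)$.

Lemma 2.1 gives $t_2\ge\log(\ell_{n-2}/r)\sim\ell_{n-1}$. Let $b=\ell_{n-1}/2$, which is $O(\log L)$ because $n\ge2$. The event $A=\{\tau\le b\}$ depends only on $X_{\psi_1}$, and
$$P_\infty(A)\le re^b/w=e^{-(1-o(1))L}.$$

Suppose that $\psi_1\le(1-\epsilon)T$ along a subsequence, and let $\theta_0=(1-\epsilon)\ell_n$. The function $t\mapsto(t-\theta)^+/\sqrt t$ is nondecreasing. For $\theta\ge\theta_0$, therefore,
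$$\frac{\alpha(\psi_1-\theta)^+}{\sqrt{\psi_1}}\le\alpha\sqrt{1-\epsilon}\,\frac{T-\ell_n}{\sqrt T}=\alpha\sqrt{(1-\epsilon)d}\le\sqrt{2(1-\epsilon)L}.$$
By (2.2), $P_\theta(\tau>b)>1/2$ for all such $\theta$. Consequently
$$r\ge\frac12\int_{\theta_0}^{\theta_0+1}e^{-\theta}(b-\theta)\,d\theta.$$
The right side has order $e^{-\theta_0}\ell_{n-1}\sim e^{\epsilon\ell_n}$, which contradicts $r=O(\ell_n)$. Hence $\psi_1\ge(1-o(1))T$. Since $D\ge\psi_1$ and $r\ge f(\psi_1)\ge\psi_1-1$, the proof is complete. $\square$

## 8. PROOFS FROM SECTION 5

*Proof of Proposition 5.1.*

**Step 1. Lower bound.** It suffices to consider strategies with $\phi D+r$ bounded, so that $\rho D=O(\rho_k)$. We claim that for $1\le i\le k$, $1\le j\le n$, and $0<y<1$,
$$P_\infty(\rho\psi_j\le y\rho_i)\to1\quad\Longrightarrow\quad\rho\psi_{j+1}/\rho_{i-1}\to0\ \text{ in }P_\infty\text{-probability}.\tag{8.1}$$
Indeed, fix $\epsilon>0$. The event $A=\{\rho\psi_j\le y\rho_i,\ \rho\psi_{j+1}>\epsilon\rho_{i-1}\}$ belongs to $\mathcal F_{y\rho_i/\rho}$, and
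$$P_0(A)\le\frac{\rho D}{\epsilon\rho_{i-1}}\le e^{-(1-o(1))\rho_i}.$$
By (2.2), $P_\infty(A)\le Q\big((1-\sqrt y-o(1))\sqrt{2\rho_i}\big)\to0$. This proves (8.1).

For every $x$ we have $\rho\psi_1/\rho_{k-1}\to0$. So $k-1$ applications of (8.1) give $\psi_k\to0$ in $P_\infty$-probability. If $x<1$, we may instead start with $j=1$ and $i=k$, and $k$ applications give $\psi_{k+1}\to0$. By Lemma 2.1, $\liminf r\ge\ell_{n-k}$ in general, and $\liminf r\ge\ell_{n-k-1}$ if $x<1$. Finally, $\phi D\ge\phi t\to\xi x$.

**Step 2. Upper bound.** If $x<1$ and $k=n$, stop at time $t$. The cost tends to $\xi x+w=\Gamma(x)$.

In the other cases, we use tests with the common threshold $\rho_k^{1/4}$. The initial gaps are
$$t,\ \frac{2\rho_{k-1}}\rho,\ \dots,\ \frac{2\rho_1}\rho\quad\text{if }x>1,\qquad\qquad t,\ \frac{2\rho_k}\rho,\ \dots,\ \frac{2\rho_1}\rho\quad\text{if }0<x<1.$$
They leave $m=n-k$ and $m=n-k-1$ observations, respectively. Use these for tests with gaps $\ell_m,\dots,\ell_1$. If all the tests fail, wait a further time $\ell_0$ and stop.

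Under $P_0$, a test with gap $(y+o(1))\rho_i/\rho$, where $y>0$ and $i\le k$, fails with probability at most $\rho_{i-1}^{-y+o(1)}$. When $y>1$, the next gap is $O(\rho_{i-1}/\rho)$, and for $i=1$ so is the whole remaining time. Each such failure therefore adds $o(1/\rho)$ to $D$. When $x<1$, the first test fails with probability $o(1)$, so the second gap adds $o(\rho_k/\rho)$. Thus $D=t+o(\rho_k/\rho)$, and $\phi D\to\xi x$.

The initial gaps have total length $o(1)$, and the threshold tends to infinity but is $o(\alpha)$. Hence, for almost every $\theta>0$, with $P_\theta$-probability tending to one, the alarm is raised at the first observation after $\theta$, or at the final time if there is none. By bounded convergence and the equality case of (2.3), $r\to\ell_m$. $\square$

## REFERENCES

Aivazian, S. A. (1959). A Comparison of the Optimal Properties of the Neyman–Pearson and the Wald Sequential Probability Ratio Test, *Theory of Probability and Its Applications* 4: 83–89.

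Banerjee, T. and Veeravalli, V. (2012). Data-Efficient Quickest Change Detection with On–Off Observation Control, *Sequential Analysis* 31: 40–77.

Barlow, R., Hunter, L., and Proschan, F. (1963). Optimum Checking Procedures, *Journal of the Society for Industrial and Applied Mathematics* 11: 1078–1095.

Baron, M. and Tartakovsky, A. (2006). Asymptotic Optimality of Change-Point Detection Schemes in General Continuous-Time Models, *Sequential Analysis* 25: 257–296.

Bartroff, J. (2007). Asymptotically Optimal Multistage Tests of Simple Hypotheses, *Annals of Statistics* 35: 2075–2105.

Bayraktar, E., Ekström, E., and Guo, J. (2022). Disorder Detection with Costly Observations, *Journal of Applied Probability* 59; arXiv:2002.00930.

Bayraktar, E. and Kravitz, R. (2015). Quickest Detection with Discretely Controlled Observations, *Sequential Analysis* 34: 77–133; arXiv:1212.4717.

Dalang, R. and Shiryaev, A. (2015). A Quickest Detection Problem with an Observation Cost, *Annals of Applied Probability* 25: 1475–1512.

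Dayanik, S. (2010). Wiener Disorder Problem with Observations at Fixed Discrete Time Epochs, *Mathematics of Operations Research* 35: 756–785.

Dean, B., Goemans, M., and Vondrák, J. (2008). Approximating the Stochastic Knapsack Problem: The Benefit of Adaptivity, *Mathematics of Operations Research* 33: 945–964.

Doerks, H., Ekström, E., and Wang, Y. (2026). The Relative Efficiency of Sequential Tests, arXiv:2603.00216.

Geng, J., Bayraktar, E., and Lai, L. (2014). Bayesian Quickest Change-Point Detection with Sampling Right Constraints, *IEEE Transactions on Information Theory* 60: 6474–6490.

Lalitha, A. and Javidi, T. (2016). Reliability of Sequential Hypothesis Testing Can Be Achieved by an Almost-Fixed-Length Test, in *Proceedings of the IEEE International Symposium on Information Theory*.

Lorden, G. (1983). Asymptotic Efficiency of Three-Stage Hypothesis Tests, *Annals of Statistics* 11: 129–140.

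Shiryaev, A. (1963). On Optimum Methods in Quickest Detection Problems, *Theory of Probability and Its Applications* 8: 22–46.
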